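# Topology Design in Composite Systems with Constrained Neighbors for Structural Controllability: An Approximation Ratio Below 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite system consists of structured subsystems, each of which may pass states only to prescribed neighbors. Moothedath, Chaporkar and Joshi showed that finding the fewest interconnections that make such a system structurally controllable is NP-hard, and gave a 2-approximation. We give a randomized polynomial-time algorithm whose output is always structurally controllable and has, in expectation, at most $3/2-2^{-41}$ times the minimum number of interconnections. Interconnections have unit cost, while the subsystems, inputs and neighbor sets are arbitrary. Flow-based design reaches $3/2$ and is held there by pairs of subsystems that feed only each other. We pass this value with a rounding theorem for circulations that preserves all marginals and separates a constant fraction of such pairs. The output can also be made to use at most $2k$ ordered pairs of communicating subsystems, where $k$ is the number of subsystems. For single-input systems this count is within a factor $2+O(1/k)$ of its minimum, and every constant factor below 2 is NP-hard to achieve.

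## I. Introduction

In many networks only a few agents are actuated, and the others become controllable by receiving states from nearby agents. Moothedath, Chaporkar and Joshi [1] asked how little information must be exchanged when only the zero patterns of the agents and their admissible neighbors are known. Their algorithm meets the two conditions for structural controllability separately: a matching removes dilations, and a spanning tree provides accessibility. Taking the union costs a factor 2.

To improve on this, the matching should provide most of the accessibility as well. We will see that it can be arranged into paths that start at inputs and cycles that do not, at the price of at most one extra interconnection per cycle. A cycle visits at least two agents, which gives the ratio $3/2$.

The difficulty is to go further, by finding a matching that does not consist almost entirely of two-agent cycles. Local repair can fail, because changing one edge of a perfect matching may force changes throughout the network. Forbidding these cycles in a linear program is also insufficient, since a feasible point can be an average of matchings made of nothing else.

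This paper makes the following contributions.

- We give a randomized polynomial-time algorithm with expected ratio $3/2-2^{-41}$ for every feasible unit-cost instance of the problem of [1] (Theorem V.1).
- We prove a general rounding theorem. If each of many arc pairs carries substantial flow and can be separated in some decomposition of a fractional circulation, then a single decomposition separates a constant fraction of them (Theorem V.4).
- As a consequence, in a Hamiltonian digraph on $n\ge3$ vertices we find a cycle factor with at most $(1/2-2^{-41})n$ cycles in expectation (Corollary VI.1).
- For single-input systems, we show that minimizing the number of communicating pairs has approximation threshold exactly 2 (Theorem VI.2).

The constant $2^{-41}$ is not optimized and has no practical significance. Its role is to show that $3/2$ is not the approximation threshold.

Section II reviews earlier work, and Sections III and IV give the model and the standard tools. Section V contains the algorithm, its analysis and an example. Section VI gives the extensions, and Section VII concludes.

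## II. Related Work

With unrestricted neighbors, exact algorithms are known for certain classes of subsystems; see [2] and the account in [1]. With constrained neighbors, the best published ratio we know is the factor 2 of [1]. Zhang and Zhou [3] obtained the same factor for arbitrary candidate links and costs. The area is surveyed in [4].

Hajiaghayi and Yun [5] recently obtained the ratio $3/2-2^{-300}$ for minimum strongly connected spanning subgraphs. Their algorithm may discard the matching that guides it. A structurally controllable system must contain a perfect matching, so a different method is needed here.

Several of our ingredients come from earlier work. Rewarding a matching for entering source components is standard in input selection [6], [7]. Our relaxation is a disjunctive program [8]. We use Lovász's splitting-off argument [9] and Tutte's passage from modular to ordinary flows [10]. Lemma V.6 adapts the chopping scheme of Klein, Plotkin and Rao [11], and Lemma V.7 adapts the block merging of Arge, Samoladas and Vitter [12].

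Bounded flows with prescribed divergence modulo an integer are the subject of [13], [14] and, in fractional form, [15]. We claim no novelty for their existence, for reweighting edges to control leverage scores (see [16], [17]), or for then reducing a vector modulo a lattice. Our additional requirement is that such a flow barely disturb the arcs we want to separate. Lemma V.8 provides this.

## III. Problem Formulation

There are $k$ subsystems $S_i=(\bar A_i,\bar B_i)$, with $\bar A_i\in\{0,\star\}^{n_i\times n_i}$ and $\bar B_i\in\{0,\star\}^{n_i\times m_i}$. Each $\star$ is an independent free parameter. We call $S_i$ a *leader* if $\bar B_i\ne0$ and a *follower* otherwise, and write $k_F$ for the number of followers.

Each $S_j$ has a set $N(S_j)$ of out-neighbors. An interconnection, or *link*, goes from any state of $S_j$ to any state of a subsystem $S_i\in N(S_j)$ with $i\ne j$. It places a $\star$ in the corresponding off-diagonal block of the composite state matrix. The diagonal blocks are the $\bar A_i$, and the input matrix is $\operatorname{diag}(\bar B_1,\dots,\bar B_k)$.

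A set of links is *feasible* if the composite system is structurally controllable, that is, if some numerical realization is controllable. As in [1], we assume that the set of all links is feasible.

**Problem III.1.** Find a feasible set of links of minimum cardinality.

We denote the minimum by $\mathrm{OPT}$.

## IV. Preliminaries

The digraph of a structured system has a vertex for each state and input, and an edge for each $\star$. A state is *accessible* if it is reachable from an input. A *cover* is a set of edges that enters every state exactly once and leaves every vertex at most once. Covers are the perfect matchings of [1].

**Proposition IV.1** (Lin [18]). *A structured system is structurally controllable if and only if it has a cover and all its states are accessible.*

The *divergence* of a vector on the arcs of a digraph is its outflow minus its inflow at each node. A *circulation* has zero divergence. The *cut* of a node set consists of the arcs with exactly one end in the set. We write $\|r\|_{\mathbb Z}$ for the distance from a real number $r$ to the nearest integer.

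The next fact follows from total unimodularity and Carathéodory's theorem [19].

**Proposition IV.2** (unbiased rounding). *Given a rational vector $y$ with integral divergence, one can sample in polynomial time an integer vector that has the same divergence, rounds each coordinate of $y$ up or down, and has mean $y$.*

We also use the Nash-Williams–Tutte theorem: a $2r$-edge-connected multigraph has $r$ edge-disjoint spanning trees [19].

Finally, consider a connected graph with conductances $c_a>0$ and Laplacian $\mathcal L$ [20]. For zero-sum vectors put $\langle p,p'\rangle=p^{\mathsf T}\mathcal L^+p'$. For a pair of nodes $a=(v,v')$ put $b_a=\mathbf 1_v-\mathbf 1_{v'}$.

The effective resistance $R_a=R(v,v')=\langle b_a,b_a\rangle$ is a metric and does not decrease when a conductance is lowered. For an edge $a$, it lies between the reciprocal of the total conductance and $1/c_a$. The electrical flow with divergence $p$ carries current $i_a=c_a\langle p,b_a\rangle$ on $a$, and its energy is $\sum_a i_a^2/c_a=\langle p,p\rangle$. For a set $T$ of node pairs, write $R(T)=\sum_{a\in T}R_a$.

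## V. Main Results: Approximation Below 3/2

**Theorem V.1.** *There is a randomized polynomial-time algorithm for Problem III.1 whose output is always feasible and has expected cardinality at most $(3/2-2^{-41})\,\mathrm{OPT}$.*

Subsections A and B deduce this from a rounding theorem, which Subsections C to E prove.

### A. Reduction to a Circulation

A *source component* is a strongly connected component of the states of one subsystem that no edge of that subsystem, including its input edges, enters from outside. For a cover $M$ of the system with all links present, let
$$\ell(M)=\#\{\text{links in }M\}+\#\{\text{source components entered by no link of }M\}.$$
Let $G(M)$ be the multidigraph on the subsystems with one arc per link of $M$. Call a weak component of $G(M)$ *leaderless* if it has an arc and no leader. Let $\kappa(M)$ be the number of leaderless components.

**Lemma V.2.** *From $M$ one can construct in polynomial time a feasible set of at most $\ell(M)+\kappa(M)$ links.*

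*Proof.* Within each subsystem, the edges of $M$ form cycles and paths. A path starts either at an input (a *stem*) or at the head of a link (a *segment*, possibly a single state). Links leave only from the last states of paths. Hence the out-degree of a subsystem in $G(M)$ is at most its in-degree plus its number of stems. In particular, in-degree equals out-degree at every vertex of a leaderless component.

First give every leader a stem. If a leader has none, choose one of its input edges and use it in place of the edge of $M$ with the same head. This head lies in no source component, so $\ell$ does not increase. If a link from a follower is deleted, that follower now has out-degree below its in-degree, so its component still contains a leader. Thus $\kappa$ does not increase either.

Next decompose each component of $G(M)$ into trails. If all its in-degrees and out-degrees agree, use one Euler tour, started at a leader if there is one. Otherwise use a decomposition in which the number of trails starting at each vertex is the positive part of its out-degree minus its in-degree. In a component with a leader, each trail can then be assigned its own stem.

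Reattach the links along each trail. On entering a subsystem, enter an unused segment and continue from its last state. Start from the assigned stem or, in a leaderless component, close the trail into a cycle. The result is a cover with the same link heads. Every segment is now accessible or lies on one of at most $\kappa(M)$ cycles.

Suppose some state is still inaccessible. Since the set of all links is feasible, some accessible state $v$ may send links to a subsystem $S_i$ that contains an inaccessible state. If the segments of $S_i$ lie on an inaccessible cycle, add a link from $v$ to one of them. Then add one link into each source component of $S_i$ that remains inaccessible. As its tail, use the tail of a cover link entering $S_i$ if there is one, and $v$ otherwise. This tail is accessible, so all of $S_i$ becomes accessible.

Repeat until every state is accessible. Each added link is charged to a distinct cycle or to a distinct source component that the cover does not enter. ∎

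We now encode covers as circulations. The network has a root $r$, a node $v$ for each state or input, a second node $v'$ for each state, a node for each source component $C$, and nodes $\mathrm{in}_i,\mathrm{out}_i$ for each subsystem. Each arc $v'\to r$ has flow fixed at 1. The following arcs have bounds $[0,1]$:

- $r\to v$ for each state or input $v$;
- $v\to w'$ for each edge $(v,w)$ within a subsystem;
- $v\to\mathrm{out}_i$ and $\mathrm{in}_i\to v'$ for each state $v$ of $S_i$;
- $\mathrm{in}_i\to C$ for each source component $C$ of $S_i$, and $C\to v'$ for $v\in C$;
- $n_i+1$ parallel *link arcs* $\mathrm{out}_j\to\mathrm{in}_i$ whenever $S_i\in N(S_j)$ and $i\ne j$.

Let $P$ be the polytope of feasible circulations. Let $\ell(x)$ be the total flow on link arcs plus $\sum_C(1-x_{\mathrm{in}_i\to C})$. Every cover $M$ gives an integral $X\in P$ with $\ell(X)=\ell(M)$. Conversely, pairing the units of an integral $X\in P$ at each $\mathrm{out}_j$ and $\mathrm{in}_i$ gives a cover $M$ with $\ell(M)\le\ell(X)$.

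For every two followers that are neighbors of each other, designate one link arc in each direction. These two arcs $e,e'$ form a *twin pair*, and the other link arcs between the two followers are *spare*. Let $s(x)$ be the total spare flow, and put
$$D(x)=\sum_{\text{twin pairs}}\min(x_e,x_{e'}).$$
A leaderless component has at least two followers. If it has exactly two, it uses a spare arc or both twin arcs. Therefore Lemma V.2 turns an integral $X\in P$ into a feasible set of size at most
$$\ell(X)+\tfrac13\bigl(k_F+s(X)+D(X)\bigr).\tag{1}$$

Our relaxation is
$$\begin{aligned}\text{minimize } t\quad\text{subject to}\quad&x\in P,\qquad \ell(x)\le t,\qquad k_F+s(x)\le t,\\
&x\in\operatorname{conv}\{z\in P: z_e=0\text{ or }z_{e'}=0\}\quad\text{for each twin pair}.\end{aligned}\tag{2}$$
This is a linear program of polynomial size. For each pair, write $x=z+z'$ with $z\in\theta P$, $z'\in(1-\theta)P$, $0\le\theta\le1$ and $z_e=z'_{e'}=0$.

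Faces of $P$ are integral. So the last constraint says that $x$ is the mean of a random integral point that never uses both $e$ and $e'$. In particular, $x_e+x_{e'}\le1$.

**Lemma V.3.** *The value of (2) is at most $\mathrm{OPT}$.*

*Proof.* Take a cover $M$ in an optimal design. Every source component is entered by a link of the design, so $\ell(M)\le\mathrm{OPT}$. Whenever $M$ has links between two mutually neighboring followers, route one of them on a twin arc and the rest on spare arcs. The resulting $X$ satisfies all the disjunctions.

Every follower is reachable from a leader. The design therefore contains $k_F$ links that form a forest on the subsystems. This forest has at most one link between any two subsystems, so at least $s(X)$ links of $M$ lie outside it. Hence $k_F+s(X)\le\mathrm{OPT}$. ∎

### B. Approximation Algorithm

Since $D\le\ell/2$, any unbiased rounding of (2) gives the ratio $3/2$ through (1). The improvement comes from choosing the rounding carefully.

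**Theorem V.4.** *Let $P$ be the set of circulations of a loopless digraph in which every arc has bounds $[0,1]$ or a fixed integer value. Let $x\in P$ be rational. Suppose $\nu$ disjoint pairs of arcs are given, and each pair $(e,e')$ satisfies:*

*(i) $x_e+x_{e'}\ge3/4$;*

*(ii) $x$ is the mean of a random integral point of $P$ with values $(0,0)$, $(1,0)$ or $(0,1)$ on $(e,e')$.*

*Then one can sample in polynomial time an integral $X\in P$ with $\mathbb EX=x$ such that the expected number of pairs with $X_e\ne X_{e'}$ is at least $2^{-37}\nu$.*

The distribution in (ii) may be different for every pair.

**Algorithm 1.** The input is the list of subsystems and neighbor sets.

*Stage 1: relaxation.*

1. Solve (2), obtaining $(x,t)$. Call a twin pair *large* if $x_e+x_{e'}\ge3/4$, and let $\nu$ be the number of large pairs.

*Stage 2: rounding.*

2. If $\nu>t/2$, obtain $X$ by applying Theorem V.4 to the large pairs.
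3. Otherwise, form the graph on the followers whose edges are the twin pairs with both flows positive. While it has a cycle, raise the twin arcs pointing one way around the cycle and lower the opposite ones by the same amount, until one reaches zero. Let $X$ be an unbiased rounding of the result.

*Stage 3: completion.*

4. Convert $X$ into a cover and output the links given by Lemma V.2.

**Proof of Theorem V.1.** Step 3 preserves membership in $P$, the values of $\ell$ and $s$, and every sum $x_e+x_{e'}$. Each iteration removes an edge of its graph. Thus the algorithm runs in polynomial time, and by (1) its expected output size is at most
$$\tfrac43t+\tfrac13\mathbb ED(X).$$

If Step 3 is used, the pairs with both flows positive form a forest at the end, so there are at most $k_F\le t$ of them. A large pair contributes at most $1/2$ to $\mathbb ED(X)$, and any other pair at most $3/8$. Hence $\mathbb ED(X)\le3t/8+\nu/8\le7t/16$.

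If Step 2 is used, note that $2D(X)$ is the total twin flow minus the number of pairs with $X_e\ne X_{e'}$. Hence $2\,\mathbb ED(X)\le t-2^{-37}\nu$.

In both cases,
$$\mathbb ED(X)\le(1/2-2^{-39})\,t.\tag{3}$$
Lemma V.3 completes the proof. ∎

### C. Rounding Through Flows Modulo One

Conservation is easier to maintain modulo 1 than exactly. We first separate the pairs in this weaker setting and then restore exact conservation.

**Proposition V.5.** *Consider a loopless digraph with a family of arc-disjoint directed cycles. Call their arcs* heavy *and all other arcs* light. *Each light arc has a rational capacity $u_a\in[0,1]$, and the capacity of a cut counts only its light arcs. Let $\nu$ disjoint pairs of heavy arcs be given, the two arcs of each pair lying on the same cycle. Suppose that every cut whose heavy arcs form exactly one of these pairs has capacity at least $1/4$.*

*Put $K=2^{22}-1$. One can sample in polynomial time a vector $y$ with integral divergence such that $|y_a|\le Ku_a$ on light arcs and*
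$$\mathbb E\sum_{(e,e')}\|y_e-y_{e'}\|_{\mathbb Z}\ge2^{-10}\nu.$$

**Proof of Theorem V.4.** If $\min(x_e,x_{e'})<1/4$, then $|x_e-x_{e'}|>1/4$. Every integral point with mean $x$ then separates the pair with probability at least $1/4$. Call the remaining pairs *balanced*. Their two values lie in $[1/4,3/4]$.

Sample independent unbiased roundings $X^1,X^2$ of $x$. Delete the fixed arcs and reverse those with $X^1_a=1$. Points $z\in P$ then correspond to circulations $|z-X^1|$ of the new digraph with values in $[0,1]$. Put $u=|x-X^1|$ and $h=|X^2-X^1|$. Decompose $h$ into directed cycles, and declare their arcs heavy.

A balanced pair is *active* if $e$ is heavy, which has probability $2x_e(1-x_e)\ge3/8$. An active pair is *locked* if its arcs lie on the same cycle and $X^1_e=X^1_{e'}$.

The locked pairs satisfy the cut hypothesis of Proposition V.5. To see this, take a cut whose heavy arcs are exactly a locked pair $e,e'$. They cross it in opposite directions. For the random point $X^*$ in (ii), conservation gives
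$$(X^*_e-X^*_{e'})-(x_e-x_{e'})=\sum_{a\text{ light, in the cut}}\pm(X^*_a-x_a).$$
The left side has expected absolute value at least $x_e+x_{e'}-|x_e-x_{e'}|\ge1/2$. Also $\mathbb E|X_a^*-x_a|=2x_a(1-x_a)\le2u_a$. So the cut has capacity at least $1/4$.

Apply Proposition V.5 to the locked pairs, obtaining $y$. Let $Z$ be $y$ plus an unbiased rounding of $Ku-y$. Then $Z$ is a circulation with conditional mean $Ku$. It is congruent to $y$ modulo 1, and $|Z_a|\le K+1$ on every arc. On a light arc, $Ku_a-y_a\ge0$, so $Z_a\ge y_a\ge-Ku_a$.

With independent uniform signs $\epsilon_C$ on the heavy cycles, define
$$\bar\zeta=\frac u2+\frac h4,\qquad \zeta^1=\bar\zeta+\frac14\sum_C\epsilon_C\mathbf 1_C,\qquad \zeta^2=\bar\zeta+2^{-24}Z.$$
On heavy arcs $\bar\zeta\in[1/4,3/4]$, and on light arcs $\bar\zeta=u/2$. The bounds on $Z$ therefore show that $\zeta^1,\zeta^2$ correspond to points $x^1,x^2\in P$.

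Both points have mean $x$. Indeed, $\bar\zeta$ corresponds to $x/2+(X^1+X^2)/4$, and $Ku$ corresponds to the displacement $K(x-X^1)$, which has mean zero. Choose one of $x^1,x^2$ uniformly, and let $X$ be its unbiased rounding. Then
$$\Pr(X_e\ne X_{e'})\ge\tfrac12\,\mathbb E\bigl(|x^1_e-x^1_{e'}|+|x^2_e-x^2_{e'}|\bigr).$$

Condition on $X^1,X^2$. For an active pair that is not locked, some sign $\epsilon_C$ appears in $x^1_e-x^1_{e'}$ with coefficient of absolute value at least $1/4$. The first term in parentheses then has mean at least $1/4$.

For a locked pair the signs cancel, and the two terms sum to at least
$$2^{-24}|Z_e-Z_{e'}|\ge2^{-24}\|y_e-y_{e'}\|_{\mathbb Z}.$$
So the expected number of separated balanced pairs is at least $2^{-35}$ times the expected number of active pairs. Since $\frac38\,2^{-35}\ge2^{-37}$, the theorem follows. ∎

### D. Three Auxiliary Results

In proving Proposition V.5, we may assume that the cycles are vertex-disjoint. Give each cycle private copies of its nodes, and join each copy to its original by a light arc of capacity 1. The cut hypothesis still holds, and contracting the new arcs preserves integrality of the divergence.

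The first lemma replaces the given pairs by a family of cuts that can be uncrossed.

**Lemma V.6.** *In this setting, one can randomly color some heavy arcs red and some blue, in polynomial time, so that:*

*(a) every cut whose heavy arcs are exactly one red and one blue arc has capacity at least $\sigma=1/120$;*

*(b) each given pair has one red and one blue arc with probability at least $4/243$.*

*Proof.* A cut meets each cycle in an even number of arcs, so we may treat the cycles separately. For distinct arcs $a,a'$ of one cycle, let $d(a,a')$ be the least capacity of a cut whose heavy arcs are exactly $a,a'$. Put $d(a,a)=0$. Symmetric differences of node sets give the triangle inequality.

For $a_1,a_2,a_3,a_4$ in cyclic order,
$$d(a_1,a_3)+d(a_2,a_4)\ge\max\{d(a_1,a_2)+d(a_3,a_4),\ d(a_2,a_3)+d(a_4,a_1)\}.\tag{4}$$
Indeed, two minimizing sets for the left side divide the nodes into four corners. The cut of each corner has exactly two heavy arcs, consecutive in the list. The capacities of two opposite corners sum to at most the left side. If consecutive arcs coincide, (4) follows from the triangle inequality.

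Fix an arc $o$ and order the cycle starting at $o$. Choose $\theta\in\{0,1,2,3\}$ uniformly. The *bands* are the sets
$$\{a:(4i+\theta)\sigma\le d(o,a)<(4i+\theta+3)\sigma\},\qquad i\in\mathbb Z.$$
Both arcs of a pair lie in bands with probability at least $1/2$. Arcs in different bands are more than $\sigma$ apart.

For $a_1\le a_2\le a_3\le a_4$ in one band, apply (4) to $(o,a_1,a_2,a_3)$ and to $(o,a_1,a_3,a_4)$. This gives
$$d(a_2,a_3)\le d(a_1,a_3)+3\sigma\le d(a_1,a_4)+6\sigma.\tag{5}$$

Scan each band in order and divide it into *cells*. Open a new cell at the first arc farther than $7\sigma$ from the first arc of the current cell. Cells have diameter at most $14\sigma$.

Say that two cells *touch* if they contain arcs at distance less than $\sigma$. Applying (5) with $a_2,a_3$ the first arcs of successive cells shows that only consecutive cells of one band can touch. The arcs of a pair are at least $30\sigma$ apart, so their cells are distinct and do not touch.

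Label each cell red, blue or blank, independently and uniformly. Then simultaneously erase the color of every cell that touches a cell of the opposite color. This gives (a).

The two cells of a pair receive opposite colors with probability $2/9$. Each has at most two neighbors, and they share at most one. They keep their colors with probability at least $\min\{(2/3)^4,\frac13(2/3)^2\}=4/27$. The product $\frac12\cdot\frac29\cdot\frac4{27}$ gives (b). ∎

The second lemma lets many small flows act in the same direction across a cut.

**Lemma V.7.** *Let a multiset of arcs on $\{1,\dots,n\}$ be directed from left to right, and let $B$ be a positive integer. In polynomial time the arcs can be partitioned into groups with the following property. If at least $8B$ arcs enter an interval, then some group has at least $B/2$ arcs entering it and none leaving it.*

*Proof.* Sort the arcs by their heads, and start with each arc as its own *block*. Run through times $i=n,n-1,\dots,1$. An arc is *live* at time $i$ if its tail is less than $i$. At each time, merge two consecutive blocks whenever both have fewer than $B$ live arcs, until no merge is possible. Then every block has fewer than $2B$ live arcs, and one of any two consecutive blocks has at least $B$.

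The merges form a binary forest. For a block $I$, let $F(I)$ consist of its $\min(B,|I|)$ arcs with smallest tails, using a fixed rule for ties. If $I$ has children $I_1,I_2$, then $F(I)\subseteq F(I_1)\cup F(I_2)$. Join $I$ to the child that contributes more to $F(I)$, breaking ties arbitrarily. This partitions the forest into chains.

Assign each arc to the chain of the largest block $I$ for which it lies in $F(I)$. The arcs assigned to one chain form a group. If an arc of $F(I)$ is not assigned to the chain of $I$, it is contributed by the top of that chain to its parent. There are at most $B/2$ such arcs.

Consider an interval $[i,j]$ at time $i$. Its entering arcs are the live arcs with heads in $[i,j]$. At most two blocks lie only partly in this range of heads, and they hold fewer than $4B$ live arcs. So at least two consecutive blocks lie wholly in the range. One of them, $I$, has at least $B$ live arcs. All arcs of $F(I)$ enter $[i,j]$, and at least $B/2$ of them belong to the group of its chain.

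Any arc of this group lies in $I$, or in $F(I')$ for an ancestor $I'$ of $I$. In the first case its head is at most $j$. In the second case its tail is less than $i$, because $I'$ contains at least $B$ arcs with such tails. In neither case does it leave $[i,j]$. ∎

The third lemma controls the cost of restoring conservation. Its constant does not depend on the size of the graph.

**Lemma V.8.** *For every connected electrical network and every spanning tree $T$ on its nodes,*
$$\sum_{\text{edges }a}c_aR_a^2\le2R(T).$$

*Proof.* We use induction on the number of nodes, the case of one node being trivial. Merge parallel edges. Let $v$ be a leaf of $T$, let $c$ be the total conductance at $v$, and put $\pi_i=c_{vi}/c$. The star–mesh transformation deletes $v$ and adds conductance $c\pi_i\pi_j$ between each two other nodes $i,j$. It preserves all remaining effective resistances.

Put $z_i=(\mathcal L^+)^{1/2}\mathbf 1_i$, so that $R(i,j)=|z_i-z_j|^2$. Let $\bar z=\sum_i\pi_iz_i$. The vector $z_v-\bar z=\mathcal L^{1/2}\mathbf 1_v/c$ has squared norm $1/c$ and is orthogonal to $z_i-z_j$ for all $i,j\ne v$. With $\alpha_i=|z_i-\bar z|^2$, we get
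$$R(v,i)=1/c+\alpha_i\qquad(i\ne v).$$
Put $A=\sum\pi_i\alpha_i$ and $A_2=\sum\pi_i\alpha_i^2$. The deleted edges contribute $1/c+2A+cA_2$ to the sum in the lemma.

For $i,j\ne v$ we have $R(i,j)=\alpha_i+\alpha_j-2(z_i-\bar z)\cdot(z_j-\bar z)$. Square this and average with weights $\pi_i\pi_j$. The terms linear in the inner product vanish, because $\sum_j\pi_j(z_j-\bar z)=0$. The added edges therefore contribute
$$\frac c2\sum_{i,j}\pi_i\pi_jR(i,j)^2\ge c(A_2+A^2).$$
So the sum decreases by at most $1/c+2A-cA^2\le2/c$. This is at most twice the resistance between $v$ and its neighbor in $T$. Apply the induction hypothesis to $T-v$. ∎

### E. Proof of Proposition V.5

**Step 1: discretization.** Apply Lemma V.6. Call a pair *colored* if it has one red and one blue arc. Let $\mathcal F$ be the family of node sets whose cut has exactly two heavy arcs, one red and one blue.

For $Y,Y'\in\mathcal F$,
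$$Y\cap Y',\ Y\cup Y'\in\mathcal F\qquad\text{or}\qquad Y\setminus Y',\ Y'\setminus Y\in\mathcal F.\tag{6}$$
Indeed, the parity of the number of red arcs in a cut is additive over disjoint unions. So in one of the two alternatives both sets are odd, and each has at least two heavy arcs in its cut. Together their cuts have at most four heavy arcs, all taken from the cuts of $Y$ and $Y'$. This proves (6).

Put $\beta=2^{14}$. Let $q$ be the least positive multiple of $\beta$ that is at least twice the number of light arcs. Replace each light arc $a$ by $2\lfloor120qu_a\rfloor$ parallel undirected *strands*. Write $\deg(Y)$ for the number of strands in the cut of $Y$. All degrees are even, and Lemma V.6(a) gives
$$\deg(Y)\ge q\qquad(Y\in\mathcal F).\tag{7}$$

**Step 2: clusters.** Call a set *closed* if its cut has no heavy arc. Choose an inclusion-minimal nonempty closed set $W$ with $\deg(W)<q/2$. Such a set exists because the whole node set qualifies, and it can be found by minimum cut computations. Record $W$, with its internal strands and cycles, as a *cluster*. It has two properties:

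- **(C1)** Contracting its cycles gives a single node or a $(q/4)$-edge-connected graph. Indeed, if $W$ is divided into two nonempty closed sets, both have degree at least $q/2$, while $\deg(W)<q/2$.
- **(C2)** Every $Y\in\mathcal F$ contained in $W$ is crossed by at least $q/2$ internal strands, by (7).

Now contract $W$ to a node $\omega$. *Splitting off* two strands $\omega v,\omega v'$ replaces them by one strand $vv'$, which is discarded if it is a loop. We claim that all strands at $\omega$ can be split off while preserving (7).

Fix a strand $\omega v$. Call $Y\in\mathcal F$ *tight* if $v\in Y$, $\omega\notin Y$ and $\deg(Y)=q$. Since degrees are even, a second strand $\omega v'$ is unusable only if $v'$ lies in a tight set.

For tight $Y,Y'$, the strand $\omega v$ gives
$$\deg(Y\setminus Y')+\deg(Y'\setminus Y)\le2q-2.$$
So the first alternative of (6) holds, and submodularity shows that $Y\cup Y'$ is tight. If tight sets exist, there is therefore a unique maximal one, $Y$. It cannot contain all neighbors of $\omega$, since then $Y\cup\{\omega\}$ would violate (7). A usable second strand thus exists, which proves the claim.

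Delete $\omega$ and repeat until no nodes remain.

We assign flows to the clusters in reverse order of creation. A flow on a split strand is passed to its two constituent strands, and discarded loops carry zero. When we reach a cluster $W$, the flows on its boundary strands are thus already fixed, and their net inflow is zero.

Let $\nu_W$ be the number of colored pairs in $W$. Conditionally on the boundary flows, we will extend the flow to $W$ so that the divergence is integral on $W$, each internal strand carries at most $(\beta+128)/q$ in absolute value, and
$$\mathbb E\sum_{\text{colored pairs in }W}\|y_e-y_{e'}\|_{\mathbb Z}\ge\nu_W/16.\tag{8}$$
A cluster with one node needs no work.

**Step 3: conductances.** Put $w=\max(\nu_W,1)$, and let $L$ be the number of heavy arcs and strands in $W$. Give the arcs of colored pairs conductance 1. Give all other heavy arcs and all strands conductance $L$.

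While some strand has $c_aR_a>\beta/q$, halve its conductance. Resistances only increase, so every strand that has been halved satisfies $c_aR_a>\beta/(2q)$ at all later times.

At any time, let $\Theta$ be a set of strands that forms a spanning tree after the cycles are contracted, chosen to minimize $R(\Theta)$. By (C1) there are $q/8$ disjoint such sets. The strands that have never been halved have total effective resistance at most 1. Hence
$$R(\Theta)\le\frac8q\sum_{\text{strands}}R_a\le\frac8q+\frac{16}\beta\sum_a c_aR_a^2.$$
The heavy arcs have total effective resistance at most $2\nu_W+1\le3w$. Together with $\Theta$ they contain a spanning tree of $W$. Lemma V.8 bounds the last sum by $2(3w+R(\Theta))$. Since $q\ge\beta$, it follows that
$$R(\Theta)\le\frac{104\,w}{\beta-32}\le\frac w{128}.\tag{9}$$

In particular, all effective resistances remain at most $4w$. A halved conductance therefore stays above $\beta/(8qw)$, and the process stops after polynomially many steps. Fix the final conductances and the final $\Theta$. Now $c_aR_a\le\beta/q$ for every strand.

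**Step 4: a flow that separates the pairs.** Order the nodes of $W$ by a depth-first traversal of the cycles and $\Theta$. On reaching a cycle, list its nodes in cyclic order. After each node, recursively list the unvisited parts attached to it by $\Theta$.

Deleting a colored pair from the graph formed by the cycles and $\Theta$ leaves two components. The one avoiding the first node is an interval $Y$ of this order, and $Y\in\mathcal F$. Direct all internal strands from left to right. By (C2), at least $q/4$ of them enter $Y$, or at least $q/4$ leave it.

Apply Lemma V.7 with $B=q/32$, and apply its mirror image to obtain a second partition. Give every group of both partitions an independent uniform value in $[0,64/q]$. On each strand, put the sum of the values of its two groups. This flow is at most $128/q$.

For each colored pair, some group value appears in the net flow into $Y$ with a coefficient of absolute value at least $q/64$. Conditionally on all other values, this net flow is uniform on an interval of length at least 1. After adding any constant, its expected distance from $\mathbb Z$ is at least $1/8$.

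Complete the flow to exact conservation on $W$, using the heavy arcs and temporary flows $\tau_a$ on extra copies of the strands of $\Theta$. The only heavy arcs or extra copies crossing $Y$ are $e,e'$, and they cross in opposite directions. Up to sign, $y_e-y_{e'}$ is therefore the net flow above plus a constant coming from the boundary strands. Thus
$$\mathbb E\|y_e-y_{e'}\|_{\mathbb Z}\ge1/8\quad\text{for each colored pair}.\tag{10}$$

**Step 5: removing the temporary flows.** Round each $\tau_a$ up or down to an integer $\hat\tau_a$, independently and without bias. Put $p=\sum_{a\in\Theta}(\tau_a-\hat\tau_a)b_a$. By (9),
$$\mathbb E\langle p,p\rangle\le R(\Theta)/4\le w/512.$$

While some strand has $|\langle p,b_a\rangle|>R_a$, add or subtract $b_a$ so as to lower $\langle p,p\rangle$. Each step lowers it by more than $R_a\ge L^{-2}$, and its initial value is at most $|\Theta|R(\Theta)$. So this takes polynomially many steps. It does not change $p$ modulo 1.

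Delete the temporary flows and add the electrical flow with the final divergence $p$. The total divergence is now integral on $W$. The current on a strand is at most $c_aR_a\le\beta/q$ in absolute value, which gives the required strand bound.

The $2\nu_W$ arcs of colored pairs have conductance 1. By Cauchy–Schwarz, the expected sum of their absolute currents is at most
$$\sqrt{2\nu_W\cdot w/512}=\nu_W/16.$$
Subtracting this from the sum of the bounds (10) proves (8).

**Step 6: conclusion.** Add up the flows on the strands of each light arc. This gives
$$|y_a|\le240(\beta+128)u_a\le Ku_a.$$
By (8) and Lemma V.6(b), the expected sum in the proposition is at least $\frac4{243}\cdot\frac{\nu}{16}=\nu/972$. The slack between this and $2^{-10}\nu$ allows the uniform values of Step 4 to be sampled with polynomially many bits. ∎

### F. Illustrative Example

Take $2n\ge4$ scalar followers with $\bar A_i=0$ on a ring, each able to send to both adjacent followers. A scalar leader can send to one of them. A path from the leader around the ring shows that $\mathrm{OPT}=2n$.

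There are two ways to pair up adjacent followers. Each gives a cover with $\ell=2n$, and any design containing such a cover needs at least $3n$ links. The average of these two covers equals the average of the two orientations of the ring, so it is optimal for (2). An arbitrary unbiased rounding may therefore attain exactly $3/2$.

If $X^1,X^2$ are the two pairings, their difference consists of two heavy cycles, and the arcs of each twin pair lie on different cycles. Switching just one cycle produces an oriented ring and a design with $2n+1$ links. The random signs in $\zeta^1$ exploit this freedom. In a general network, both arcs of almost every twin pair may lie on the same heavy cycle. Proposition V.5 handles that case.

## VI. Extensions

### A. Cycle Factors with Few Cycles

A *cycle factor* of a digraph is a spanning collection of vertex-disjoint directed cycles.

**Corollary VI.1.** *Given a Hamiltonian digraph on $n\ge3$ vertices, a randomized polynomial-time algorithm finds a cycle factor with at most $(1/2-2^{-41})n$ cycles in expectation.*

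*Proof.* Delete loops and parallel copies. Use the assignment network of the digraph, with opposite arcs as twin pairs. A Hamiltonian cycle satisfies the disjunctions in (2), so linear programming finds a point that satisfies them. Stage 2 with $t=n$ gives (3) by the same argument. The resulting factor has at most $(n+D(X))/3$ cycles. ∎

### B. The Number of Communicating Pairs

The authors of [1] also ask which agents should communicate. Call an ordered pair $(S_j,S_i)$ a *channel* of a design if some link goes from $S_j$ to $S_i$.

**Theorem VI.2.** *(i) Algorithm 1 can be modified to keep the guarantee of Theorem V.1 and always use at most $2k$ channels.*

*(ii) For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish single-input instances that have a feasible design with at most $(1+\varepsilon)k$ channels from those that need at least $(2-\varepsilon)k$.*

With one leader, every design needs $k-1$ channels. So (i) gives the ratio $2+O(1/k)$ in that case, and (ii) shows that the constant 2 is best possible.

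*Proof.* (i) After Stage 2, let $X_{ji}$ be the number of links from $S_j$ to $S_i$. Put $D'=\sum\min(X_{ij},X_{ji})$, summed over unordered pairs of followers. Then $D'\le s(X)+D(X)$ and $\kappa\le(k_F+D')/3$.

Consider the bipartite graph with an edge $\mathrm{out}_j\mathrm{in}_i$ whenever $X_{ji}>0$. If it has a cycle, alternately raise and lower the counts along the cycle until one vanishes. Since $D'$ is concave, one of the two directions does not increase it. The same tails and heads can realize the new counts, so $\ell$ is unchanged. Repeat until the graph is a forest. The size bound (1) still holds with its original value.

Now apply Lemma V.2. Its first step can only delete edges of the forest. If $\gamma$ components remain, the cover uses $2k-\gamma$ channels. The completion opens at most one new channel per leaderless component, and one per subsystem with no entering cover link. These correspond to distinct components of the forest, the latter being isolated nodes $\mathrm{in}_i$. So at most $\gamma$ channels are added.

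(ii) We use the following gap theorem, obtained from [21] by taking the edge size large. For every fixed $0<\eta<1/2$, given a hypergraph $(V,\mathcal E)$ with vertex weights $w_v$ summing to 1, it is NP-hard to distinguish whether some vertex cover has weight at most $\eta$ or every vertex cover has weight at least $1-\eta$.

Put $\Lambda=(|V|+|\mathcal E|+1)/\eta$. Construct the following subsystems, all with zero state matrix:

- a scalar leader with one input, which may send to every follower;
- a scalar follower that sends to no one and can receive only from the leader;
- a scalar follower $h$ for each hyperedge;
- for each $v\in V$, a ring of $L=L_v=\lceil\Lambda w_v\rceil+5$ followers $p_1,\dots,p_L$, each of dimension $m=|\mathcal E|+1$.

In a ring, $p_i$ may send to $p_{i+1}$ and $p_{i+2}$, with indices modulo $L$. The one exception is $p_L\to p_2$, which is replaced by $p_L\to h\to p_2$ for every hyperedge $h\ni v$.

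In any cover, the leader's state is used for its private follower. Every ring follower and hyperedge follower must then send and receive exactly as many links as its dimension. Suppose $p_L$ sends $t_v$ links to hyperedges, so that $t_v<m$. Going around the ring, each channel $p_i\to p_{i+1}$ carries $m-t_v$ links, and each admissible channel $p_i\to p_{i+2}$ carries $t_v$.

The ring therefore uses $L_v$ channels if $t_v=0$, and $2L_v-1$ otherwise. Every hyperedge receives a link, so $\{v:t_v>0\}$ is a vertex cover.

Conversely, given a vertex cover, route each hyperedge through the ring of one of its covering vertices. To obtain accessibility, add all links from the leader to $p_1$ in each ring, and all links on the channels $p_i\to p_{i+1}$. This opens only $|V|$ further channels.

We have $k=(1+O(\eta))\Lambda$. The two cases of the gap theorem thus give at most $(1+O(\eta))k$ channels and at least $(2-O(\eta))k$ channels, respectively. Taking $\eta$ small proves (ii). ∎

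## VII. Conclusion

The unit-cost topology design problem of [1] can be approximated, in expectation, within a constant strictly below $3/2$ for arbitrary subsystems and neighbor sets. The main tool is a rounding of circulations that keeps every marginal while breaking up a constant fraction of the two-agent cycles. The same design can use at most $2k$ channels, which for single-input systems matches the hardness threshold for that objective.

The exact approximation threshold for the number of links remains undetermined. We make no claim for the weighted or switched versions considered in [1].
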